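# Population Size Estimation with Referrals and Hidden Traits: Which Capture Mechanisms Bound or Identify the Unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

Dulce Rubio and Kennedy (2024) identify the size of a population by assuming that some lists have no highest-order interaction among the units missed by the other lists. We ask what can be learned when the assumption concerns the capture mechanism instead: which lists refer units to which, and which groups of lists share a hidden trait. We answer for every acyclic mechanism, with no restriction on the strength or form of the effects. Every positive table of observed profiles yields a finite upper bound on the population size if and only if some set of lists has no internal referral and no trait common to all its members. A fractional cover number gives the exact worst-case order of this bound. For example, if no trait affects all three of three lists and there are no referrals, then $n\le n_1n_2n_3/n_{123}^2$ in expected counts, and this is asymptotically sharp as overlap becomes sparse. The population size is generically point-identified if and only if the mechanism implies an equality constraint, which can happen without any conditional independence or vanishing interaction. We also give finite-sample upper confidence limits.

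## 1 Introduction

Capture-recapture methods infer the number of units that appear on no list from the overlaps between lists. This requires an assumption about how the lists depend on each other. The classical choice sets the top coefficient of a log-linear model to zero (Fienberg, 1972). Dulce Rubio and Kennedy (2024) show that it is enough to do so for a subset of the lists, among the units unobserved by the rest.

Such an assumption is often explained as saying that the lists are not all dependent at once. An analyst, however, is more likely to know how the lists were compiled than to know a log-linear coefficient. One agency may pass its cases to another. Two organizations may work in the same regions, and two others in the same language. It is therefore natural to ask what follows if "no highest-order interaction" is replaced by "no highest-order *common cause*." More generally, which mechanisms justify the log-linear assumption, which identify the population size in some other way, and which at least bound it?

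### 1.1 Contributions

- We characterize the mechanisms under which an interaction among the unobserved must vanish (Proposition 1).
- We characterize the mechanisms that bound the population size for every positive table, and find the exact exponent of the worst-case bound (Theorem 1). When each trait affects at most $r$ lists and overlap is sparse, we also find the leading constant (Theorem 2).
- We characterize the mechanisms that generically identify the population size (Theorem 3). We give a closed form in a case where no log-linear assumption applies, and show that "generically" cannot be removed.
- We give an upper confidence limit that is valid for every population size, with a converse for the mechanisms that fail our criterion (Theorem 4).

**Paper outline.** Section 2 gives the setup and reviews earlier work. Section 3 introduces the model. Sections 4 and 5 treat bounds and point identification. Section 6 covers inference, Section 7 gives an illustration, and Section 8 concludes. Proofs are in the Appendix.

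## 2 Problem Setup

Each of $n$ units has a capture profile $Y\in\{0,1\}^K$, drawn independently from a law $P$. We write $V=\{1,\dots,K\}$ and identify a profile with its support. Only units with $Y\ne0$ are recorded. The capture probability and the *observed table* are
$$\psi=P(Y\neq0),\qquad q_y=\mathbb Q(Y=y)=P(Y=y\mid Y\ne0).$$
A table is *positive* if $q_y>0$ for all $y\neq0$. The number of recorded units has mean $n\psi$, so our target is $\psi^{-1}$.

We suppress covariates until Section 6. If covariates $X$ are measured, the identification results apply at each value of $X$ to $\gamma(X)=P(Y\ne0\mid X)$, and $\psi^{-1}=\mathbb E_{\mathbb Q}[\gamma(X)^{-1}]$.

### 2.1 Identification strategies in earlier work

For $S\subseteq V$, the interaction of the lists in $S$ among the units unobserved by the others is
$$\alpha_S=\sum_{y\subseteq S}(-1)^{|S|-|y|}\log P(y).$$
Dulce Rubio and Kennedy (2024) assume $\alpha_S=0$ for a known $S$. The classical case $S=V$ has recently been extended to missing covariates (Dulce Rubio et al., 2026). Other work uses independence or a vanishing interaction in a margin (Das et al., 2023; Aleshin-Guendel et al., 2024), or a single constraint supplied by the analyst (You et al., 2021).

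Graphs have been used to specify log-linear models, with or without a latent class (Madigan and York, 1997; Stanghellini and van der Heijden, 2004). Closest to our question, Jones et al. (2014) show in examples that referrals can invalidate the classical assumption.

Under an unrestricted trait common to all lists, lower bounds are available in some models (Chao, 1987), but identification and upper limits fail (Link, 2003; Mao and Lindsay, 2007). Sun et al. (2020) obtain upper limits from numerical bounds on odds ratios or interactions. Our upper bounds require no such sensitivity parameter.

Our tools come from two other literatures. The equality constraints of graphs with hidden variables were derived by Tian and Pearl (2002) and shown to be complete by Evans (2018). That theory assumes the whole table is observed. We also use the inequality of Finner (1992), which Renou et al. (2019) applied to networks with independent sources. We are not aware of earlier necessary and sufficient conditions on such a graph for recovering or bounding the missing cell.

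## 3 A Causal Model for the Lists

A *mechanism* $G$ has two parts.

- *Referrals* are arrows $i\to j$ with $i<j$. An arrow allows membership on list $i$ to affect membership on list $j$ in any way.
- *Traits* are indexed by a family $\mathcal E$ of subsets of $V$ that includes all singletons. The hidden variable $U_e$ may affect the lists in $e$.

Write $\mathrm{pa}(j)=\{i:i\to j\}$. The model $\mathcal M(G)$ consists of the laws of
$$Y_j=f_j\big(Y_{\mathrm{pa}(j)},(U_e)_{e\ni j}\big),\qquad j\in V,$$
where the $U_e$ are mutually independent. Their distributions, their state spaces and the functions $f_j$ are arbitrary. This is the marginal model studied by Evans (2018). The identified set is
$$\Psi_G(q)=\{\psi\in(0,1]:(1-\psi)\delta_0+\psi q\in\mathcal M(G)\},$$
where $\delta_0$ is the point mass at the zero profile.

Two lists are *neighbors* if some $e\in\mathcal E$ contains both. A nonempty set is *linked* if it is connected under this relation, using only its own members. The *districts* of a set are its maximal linked subsets. We put $\mathrm{pa}(D)=\bigcup_{j\in D}\mathrm{pa}(j)$ and $T(D)=D\cup\mathrm{pa}(D)$. A *sink* of $D$ is a member with no arrow to another member.

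### 3.1 When does an interaction vanish among the unobserved?

**Proposition 1.** *The interaction $\alpha_S$ vanishes at every positive law in $\mathcal M(G)$ if and only if no district $D$ of $V$ has $S\subseteq T(D)$.*

In particular, a mechanism that guarantees $\alpha_S=0$ for some $S$ also guarantees $\alpha_V=0$. If one district and its parents cover all the lists, none of these assumptions is guaranteed. The next two sections show that much can still be learned in that case.

**Remark 1.** Following Dulce Rubio and Kennedy, one may posit a mechanism only for the law of $J$ lists given absence from the other $K-J$. The zero cell of that conditional table is still the unobserved population, so our results can be applied to it.

## 4 Partial Identification: No Highest-Order Common Cause

### 4.1 Which mechanisms bound the population size?

Call a nonempty set $I$ *referral-free* if no arrow joins two of its members. Weights $w\in[0,\infty)^I$ are *admissible* if $\sum_{j\in e\cap I}w_j\le1$ for every $e\in\mathcal E$. Write $|w|=\sum_jw_j$ and define
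$$\rho(I)=\max_{w\text{ admissible}}|w|,\qquad \rho=\max_{I\text{ referral-free}}\rho(I).$$
By linear programming duality, $\rho(I)$ is the fractional cover number of $I$ by traits. If some $e$ contains $I$, then $\rho(I)=1$. Otherwise $w_j=1/(|I|-1)$ is admissible and $\rho(I)>1$. Hence $\rho>1$ exactly when some referral-free set has no trait common to all its members.

Our bound uses the observable quantities
$$o_I=\mathbb Q\big(Y_I=\mathbf 1,\ Y_{\mathrm{pa}(I)}=0\big),\qquad b_j=\mathbb Q\big(Y_j=1\text{ or }Y_{\mathrm{pa}(j)}\ne0\big).$$
Thus $o_I$ is the share of recorded units that are on every list in $I$ and are unobserved by the lists referring to $I$.

**Theorem 1 (Partial-Identification Result).**

*(a) Let $I$ be referral-free with $o_I>0$, and let $w$ be admissible with $|w|>1$. Then every $\psi\in\Psi_G(q)$ satisfies*
$$\frac1\psi\le\Bigg(\frac{\prod_{j\in I}b_j^{w_j}}{o_I}\Bigg)^{1/(|w|-1)}.\tag{1}$$

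*(b) Suppose $\rho>1$. Let $\psi_*(\epsilon)$ be the infimum of $\psi$ over the laws in $\mathcal M(G)$ with $\min_yq_y\ge\epsilon$. For $0<\epsilon\le(K4^K)^{-1}$,*
$$\epsilon^{1/(\rho-1)}\le\psi_*(\epsilon)\le K2^K(K4^K\epsilon)^{1/(\rho-1)}.$$

*(c) Suppose $\rho=1$. Then there are $\psi_0>0$ and a nonempty open set of positive tables $q$ for which $(0,\psi_0)\subseteq\Psi_G(q)$.*

Part (a) is a short application of Finner's inequality. Parts (b) and (c) show that no other argument can improve its worst-case exponent or cover more mechanisms.

For two independent lists, (1) is the Lincoln–Petersen formula. For three lists with no referrals and a separate trait for each pair, it reads
$$n\le\frac{n_1n_2n_3}{n_{123}^2},$$
where $n_j$ is the expected size of list $j$ and $n_{123}$ is the expected three-way overlap. Every pair of lists may be dependent to any degree and in either direction.

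### 4.2 Sharpness under sparse overlap

Let $G_r$ have no referrals and a trait for every set of at most $r$ lists. Many applications have little overlap between lists. In this regime, (1) with $I=V$ and $w_j=1/r$ is sharp for each table, including the constant.

**Theorem 2.** *Fix $2\le r<K$ and $c\in(0,1)$. As $p\to0$, uniformly over tables with $c\,p^{|y|-1}\le q_y\le p^{|y|-1}/c$ for all $y\ne0$,*
$$\sup_{\psi\in\Psi_{G_r}(q)}\frac1\psi=(1+o(1))\Bigg(\frac{\prod_{j=1}^Kb_j}{q_{\mathbf 1}^{\,r}}\Bigg)^{1/(K-r)}.$$

The condition covers, for instance, the tables generated by conditionally independent lists whose capture probabilities are all of order $p$. For these tables the intermediate overlaps cannot improve the upper bound to first order.

## 5 Point Identification

Call a nonempty set $A$ *free* if there is a linked set $D$, called a *witness*, with
$$\mathrm{sinks}(D)\subseteq A\subseteq T(D).$$
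Otherwise call $A$ *constrained*. The free sets are the parameterizing sets of Evans (2018), and the free pairs are known as densely connected pairs (see Evans, 2021). A constrained pair exists exactly when the model has an equality constraint. The proof of Lemma 3 gives a polynomial-time test.

To define genericity, give each $U_e$ exactly $L$ states. Let $\theta$ collect the laws of the $U_e$ and the probabilities $P(Y_j=1\mid y_{\mathrm{pa}(j)},(u_e)_{e\ni j})$. It ranges over a polytope $\Theta_L$, which we equip with Lebesgue measure. It determines a law $P_\theta$ with table $q_\theta$ and capture probability $\psi_\theta$. The competing laws in $\Psi_G(q_\theta)$ may still use arbitrary state spaces.

**Theorem 3 (Identification Result).** *For all sufficiently large $L$ and almost every $\theta\in\Theta_L$:*

*(a) if some pair of lists is constrained, then $\Psi_G(q_\theta)=\{\psi_\theta\}$;*

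*(b) if every pair is free, then $\Psi_G(q_\theta)$ contains an open interval around $\psi_\theta$.*

The difficulty in (a) is uniqueness. A conditional independence is linear in the missing cell, but a general constraint is not, and it can have several admissible roots. We show that whenever the linear argument is unavailable, a second equation generically excludes every false root.

The following example uses the constraint of Robins (1986) and Verma and Pearl (1990). A subscript $+$ denotes summation over that coordinate.

**Proposition 2.** *Let $G$ have referrals $1\to2\to3\to4$ and $1\to3$, and let $\{2,4\}$ be the only shared trait. For a positive table put*
$$\lambda=\sum_{u=0}^1\frac{q_{1u++}}{q_{1+++}}\,\frac{q_{1u01}}{q_{1u0+}},\qquad \beta=\lambda(q_{001+}+q_{01++})-q_{0001}-\frac{q_{01++}q_{0101}}{q_{010+}}.$$
*Then any $\psi\in\Psi_G(q)$ is given by*
$$\frac1\psi=1-q_{0001}+\frac{\sqrt{\beta^2+4\lambda q_{0001}q_{001+}}-\beta}{2\lambda}.\tag{2}$$

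This mechanism implies no conditional independence between lists. Since $T(\{2,4\})=V$, it also forces no $\alpha_S$ to vanish. Identification rests on the fact that lists 1 and 4 would be independent if list 3 were *switched off*. They need not be independent among the units that list 3 *happened to miss*.

**Remark 2.** Formula (2) holds at every positive law, but in general "almost every" cannot be dropped from Theorem 3(a). Appendix A gives a counterexample.

The three criteria are nested. If Proposition 1 applies, then $V$ is constrained, and hence so is some pair by Lemma 3. A constrained pair has no arrow and no shared trait, so $\rho\ge2$. All four resulting classes occur:

| Example | Some $\alpha_S\equiv0$ | Generically identified | Bounded for all positive tables |
|---|---|---|---|
| $1\to2\to3$, no shared trait | yes | yes | yes |
| Proposition 2 | no | yes | yes |
| Three lists, one trait per pair | no | no | yes |
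| $1\to2$, traits $\{1,3\}$ and $\{2,3\}$ | no | no | no |

## 6 Inference for Total Population Size

Fix a referral-free $I$ and admissible $w$ with $|w|>1$. Let $N_I$ and $N_j$ count the recorded units in the events defining $o_I$ and $b_j$.

**Theorem 4.** *(a) Let $z=\sqrt{\log\{(|I|+1)/\alpha\}}$ and*
$$\bar n=\Bigg(\frac{\prod_{j\in I}(\sqrt{N_j}+z)^{2w_j}}{(\sqrt{N_I}-z)_+^2}\Bigg)^{1/(|w|-1)}.$$
*For every $n$ and every law in $\mathcal M(G)$, we have $n\le\bar n$ with probability at least $1-\alpha$.*

*(b) Suppose instead that $\rho=1$. Let $\bar n$ be any function of the observed counts with this coverage property, and let $q$ be as in Theorem 1(c). If the counts are independent Poisson variables with means $\nu q_y$, then $\bar n=\infty$ with probability at least $1-\alpha$, however large $\nu$ is.*

**Remark 3.** With covariates, the usual one-step construction applies. The right sides of (1) and (2) extend to smooth functions $\Gamma$ of a positive vector that are homogeneous of degree one. To estimate $\mathbb E_{\mathbb Q}[\Gamma(q(X))]$, average $\partial_Y\Gamma(\widehat q(X))$ over the recorded units, with $\widehat q$ fitted on a separate sample. By Euler's identity, the bias given $X$ and $\widehat q$ is $\Gamma(\widehat q)+\nabla\Gamma(\widehat q)\cdot(q-\widehat q)-\Gamma(q)$. This is $O(\|\widehat q-q\|^2)$ when both tables are bounded away from zero.

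## 7 Data Analysis: Four Lists from Kosovo

Aleshin-Guendel et al. (2024) reproduce a table of 4,400 deaths recorded on four lists. The list sizes are 1,528, 1,910, 685 and 1,786, and 27 deaths appear on all four. Suppose, for illustration, that there are no referrals and that no trait affects more than two lists. With $w_j=1/2$, the estimated bound is
$$\sqrt{1528\cdot1910\cdot685\cdot1786}\,/\,27\approx70{,}000,$$
and the 95% limit of Theorem 4 is about 256,000. If the first and third lists also share no trait, they are independent, and their overlap of 108 gives a point estimate near 9,700. The weak assumption thus gives a finite but wide limit, and most of the precision comes from excluding that one trait.

## 8 Conclusions

Read as a statement about causes, "no highest-order dependence" bounds the population size even when it does not identify it. A bound for every positive table requires exactly a referral-free set with no common trait. Generic identification requires exactly a constrained pair. Both conditions are strictly weaker than the one that guarantees a log-linear assumption among the unobserved.

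The results require independent traits and acyclic referrals. We have not characterized the mechanisms that identify $\psi$ at *every* positive law. We have also not computed the exact identified set for an arbitrary table, and Theorem 1(c) leaves room for particular tables to give a bound when $\rho=1$.

## Appendix

### A. A constrained pair does not identify every positive law

Take referrals $1\to2\to3\to4$ and traits $\{1,3\}$ and $\{1,4\}$. The linked sets containing list 4 are $\{4\}$, $\{1,4\}$ and $\{1,3,4\}$. None is a witness for $\{2,4\}$, so this pair is constrained.

Let $U_{13}=(A_0,A_1)$ and $U_{14}=Z$, with binary components. Consider two joint laws proportional to the following weights, listed for $(A_0,A_1)=00,01,10,11$.

| $(Y_1,Z)$ | Law I | Law II |
|---|---|---|
| $(0,0)$ | 8, 0, 16, 0 | 36, 0, 0, 0 |
| $(1,0)$ | 0, 92, 4, 96 | 0, 92, 4, 124 |
| $(0,1)$ | 4, 4, 0, 0 | 4, 0, 2, 6 |
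| $(1,1)$ | 4, 88, 20, 96 | 23, 69, 1, 87 |

Summing over $Y_1$ shows that the two traits are independent under both laws.

Let $P(Y_2=1\mid Y_1=1)=1/2$. Let $P(Y_2=1\mid Y_1=0)$ be $3/4$ under Law I and $1/2$ under Law II. Set $Y_3=A_{Y_2}$. Set $Y_4=Z$ if $Y_3=0$, and let $Y_4$ be a fair coin otherwise. The profiles then have the following weights.

| $(Y_1,Y_2)$ | $(Y_3,Y_4)=00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $00$ | **2 (I) or 18 (II)** | 2 | 2 | 2 |
| $01$ | 18 | 3 | 1.5 | 1.5 |
| $10$ | 46 | 46 | 54 | 54 |
| $11$ | 2 | 12 | 93 | 93 |

The observed tables agree, while $\psi=430/432$ under Law I and $\psi=430/448$ under Law II.

### B. Proofs

Write $\chi_j(y)=(-1)^{y_j}$ and $\chi_A=\prod_{j\in A}\chi_j$. We begin with three lemmas. The first is due to Tian and Pearl (2002), and the other two adapt arguments of Evans (2018, 2021).

For $S\subseteq V$, define
$$C_S(y)=\Pr\big\{f_j(y_{\mathrm{pa}(j)},(U_e)_{e\ni j})=y_j\text{ for all }j\in S\big\}.$$

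**Lemma 1.** *We have $C_V=P$, and $C_S$ depends only on $y_{T(S)}$. It is the product of $C_D$ over the districts $D$ of $S$. If $v$ is a sink of $S$, then $\sum_{y_v}C_S=C_{S\setminus v}$. If $C_S>0$ and $E$ is a union of districts of $S$, then*
$$C_E=\prod_{j\in E}\frac{\sum_{(y_i:\,i\in S,\,i>j)}C_S}{\sum_{(y_i:\,i\in S,\,i\ge j)}C_S}.\tag{3}$$

*Proof.* The first two claims follow from the definition. Different districts involve disjoint sets of traits, which gives the product. For a sink $v$, the value $y_v$ occurs only in the event for $v$, which gives the sum. Summing out the largest elements in turn shows that the $j$th factor in (3) is $C_{S\cap[1,j]}/C_{S\cap[1,j-1]}$. By the product property this equals $C_{E\cap[1,j]}/C_{E\cap[1,j-1]}$, and the factors telescope. ∎

**Lemma 2.** *Let $d_j$ be a conditional probability of $y_j$ given $y_{\mathrm{pa}(j)}$. Let $(D_s)$ be a finite family of linked sets. For $j\in D_s$, let $h_{s,j}$ be a function of $y_{\mathrm{pa}(j)}$, and assume $\sum_s|h_{s,j}|\le\min_{y_j}d_j$. Then $\mathcal M(G)$ contains*
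$$P=\sum_{\mathcal S}\ \prod_{s\in\mathcal S}\prod_{j\in D_s}\chi_jh_{s,j}\prod_{j\notin\bigcup_{s\in\mathcal S}D_s}d_j,\tag{4}$$
*where $\mathcal S$ ranges over the sets of indices whose $D_s$ are pairwise disjoint, including the empty set. In particular, if $A$ is free, then $2^{-K}(1+\varepsilon\chi_A)\in\mathcal M(G)$ for small $|\varepsilon|$. These laws have the form $P_\theta$ for all large $L$.*

*Proof.* Choose a spanning tree of neighbors for each $D_s$. Give each edge of each tree an independent fair sign, stored in a trait containing its endpoints. Let $\xi_{s,j}$ be the product of the signs at $j$ in tree $s$. Generate $Y_j$ with conditional probability $d_j+\chi_j\sum_sh_{s,j}\xi_{s,j}$.

Expand the product over $j$ and average over the signs. A term survives only if, for each $s$, the lists selecting $s$ include both or neither endpoint of every edge of tree $s$. These lists therefore form $D_s$ or the empty set, which gives (4).

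If $D$ is a witness for $A$, then $A\triangle D\subseteq\mathrm{pa}(D)$. Partition $A\triangle D$ into sets $B_j\subseteq\mathrm{pa}(j)$, $j\in D$. Take $d_j=1/2$, and let $h_j$ be a small multiple of $\chi_{B_j}$. Then $\prod_{j\in D}\chi_jh_j$ is a multiple of $\chi_A$. ∎

The same construction works conditionally on further hidden variables, provided $d_j$ and $h_{s,j}$ use only those available to list $j$.

**Lemma 3.** *Every constrained set contains a constrained pair.*

*Proof.* Let $A$ be constrained, let $k=\max A$, and let $D_0$ be the district of $k$ in $V$. As long as $A\subseteq T(D_{i-1})$, the set $D_{i-1}$ has a sink $v_i\notin A$, since otherwise it would be a witness. Choose the largest such sink, and let $D_i$ be the district of $k$ in $D_{i-1}\setminus v_i$. The process ends at some $D_\ell$ with an element $a\in A\setminus T(D_\ell)$.

Suppose $D$ were a witness for $\{a,k\}$. Its largest element is a sink, so it is at most $k$. Hence $k\notin\mathrm{pa}(D)$, so $k\in D$ and $D\subseteq D_0$. If $D\subseteq D_{i-1}$, then $v_i\notin D$, because $v_i$ would be a sink of $D$ outside $\{a,k\}$. Thus $D\subseteq D_i$. By induction $a\in T(D)\subseteq T(D_\ell)$, a contradiction. ∎

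**Proof of Proposition 1.** By Lemma 1, $\log P=\sum_D\log C_D$ over the districts of $V$. If $S\not\subseteq T(D)$, the alternating sum defining $\alpha_S$ annihilates $\log C_D$. This proves sufficiency.

If $S\subseteq T(D)$, apply Lemma 2 to the free set $A=T(D)$. The resulting law has $\log P=c_0+c_1\chi_A$ with $c_1\ne0$. Hence $\alpha_S=(-2)^{|S|}c_1\neq0$. ∎

**Proof of Theorem 1.**

*Part (a).* Finner's inequality states the following. If the $U_e$ are independent, each $F_j\ge0$ depends only on $(U_e)_{e\ni j}$, and $w$ is admissible, then
$$\mathbb E\prod_{j\in I}F_j^{w_j}\le\prod_{j\in I}(\mathbb EF_j)^{w_j}.$$
As in the instrumental inequality of Pearl (1995), we fix the values of the parents. Put $Z_j=f_j(0,(U_e)_{e\ni j})$. The event defining $o_I$ forces $Z_j=1$ for all $j\in I$. Also, $Z_j=1$ forces the event defining $b_j$. Both observable events imply $Y\neq0$. Therefore
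$$\psi o_I\le\mathbb E\prod_{j\in I}Z_j\le\prod_{j\in I}(\psi b_j)^{w_j},\tag{5}$$
which rearranges to (1).

*Part (b).* For the lower bound, use (1) with $|w|=\rho$, $b_j\le1$ and $o_I\ge\epsilon$.

The upper bound uses a product construction in the spirit of Atserias et al. (2013). For each referral-free $I$, duality gives numbers $x^I_e\ge0$ with $\sum_ex_e^I=\rho(I)$ and $\sum_{e\ni j}x^I_e\ge1$ for $j\in I$. Fix $\tau\in(0,1]$. Store in $U_e$ an independent signal $\zeta_{I,e}$ that is on with probability $\tau^{x^I_e}$.

Say that list $j$ is *awake* if one of its parents equals 1, or if for some $I\ni j$ all the signals $\zeta_{I,e}$ with $e\ni j$ are on. An awake list reports a private fair coin, and any other list reports 0. The first list to report 1 must have been woken by signals, so $\psi\le K2^K\tau$.

For $y\ne0$, let $I(y)$ consist of the members of $y$ with no parent in $y$. This set is referral-free. If all its signals are on and the coins equal $y$, then $Y=y$. Hence $P(y)\ge2^{-K}\tau^\rho$ and $q_y\ge\tau^{\rho-1}/(K4^K)$. Take $\tau=(K4^K\epsilon)^{1/(\rho-1)}$.

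*Part (c).* Every referral-free $I$ now lies in some $e\in\mathcal E$. Store in that trait an independent signal $\zeta_I$, on with probability $\tau$. Let $W_j=1$ if a parent of $j$ equals 1 or some $\zeta_I$ with $I\ni j$ is on, and let $W_j=0$ otherwise. Let $d_j$ have success probability $\eta W_j$, where $0<\eta\le1/2$.

For each nonempty $S\subseteq V$, join two members of $S$ when there is *no* arrow between them. Let $D_S$ be the component of $\max S$ in this graph. Each joined pair is referral-free and so shares a trait, which makes $D_S$ linked. Every member of $S\setminus D_S$ is a parent of $\max S$.

Put $c=2^{-K}\eta$. Apply Lemma 2 conditionally on the signals, with
$$h_{S,j}=-c_{S,j}W_j\,\mathbf 1\{y\cap\mathrm{pa}(j)=S\cap\mathrm{pa}(j)\},\qquad j\in D_S.$$
Here $c_{S,j}=\vartheta_S\in(-c,c)$ for $j=\max S$, and $c_{S,j}=c$ otherwise.

If no signal is on, then $Y=0$. So for $y\ne0$, the function $F_y(\vartheta,\tau)=P(y)/\tau$ is a polynomial. At $\tau=0$ it equals the sum over $I$ of the probability of $y$ given that only $\zeta_I$ is on. The term $I=I(y)$ shows that $F_y(0,0)>0$. By (4),
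$$\frac{\partial F_y}{\partial\vartheta_S}(0,0)=c^{|D_S|-1}\sum_I\ \prod_{j\in D_S}(2y_j-1)W_j\mathbf 1\{y\cap\mathrm{pa}(j)=S\cap\mathrm{pa}(j)\}\prod_{j\notin D_S}d_j,$$
where the summand for $I$ is evaluated with only $\zeta_I$ on.

The indicator at $j=\max S$ forces $y_i=1$, and hence $d_i=\eta W_i$, for all $i\in S\setminus D_S$. Divide column $S$ of the Jacobian by $c^{|D_S|-1}\eta^{|S\setminus D_S|}$ and let $\eta\to0$. For $j\notin S$ we have $d_j\to\mathbf 1\{y_j=0\}$, so the limiting column vanishes unless $y\subseteq S$. At $y=S$ its summands are nonnegative, and the summand for $I(S)$ equals 1. The limiting matrix is thus triangular with positive diagonal. Fix $\eta$ small enough that the Jacobian is invertible.

Apply the inverse function theorem to $(\vartheta,\tau)\mapsto(F(\vartheta,\tau),\tau)$. It gives a neighborhood $O$ of $F(0,0)$ and a number $\tau_0>0$ such that every point of $O$ is attained for every $\tau\in(0,\tau_0)$. Let $\mu=\sum_yF_y(0,0)$. Every table with $\mu q\in O$ then satisfies $(0,\mu\tau_0)\subseteq\Psi_G(q)$. ∎

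**Proof of Theorem 2.** The upper bound is (1). For the lower bound, put
$$\sigma=\frac{K-r}{r(K-1)}\in(0,1),\qquad\tau=p^{1/\sigma},\qquad\lambda(s)=1+\sigma(s-1).$$
Note that $\lambda(K)=K/r$. For $x$ in the box $\prod_{S\ne\emptyset}[q_S/2,2q_S]$, define
$$\psi(x)=\Big(x_V^r\Big/\prod_jx_{\{j\}}\Big)^{1/(K-r)}.$$
Then $\psi(x)\asymp\tau$ and $\psi(x)x_S\asymp\tau^{\lambda(|S|)}$. All estimates below are uniform in $x$ and $q$.

We construct independent random sets $O_S\subseteq S$ for $|S|\ge2$ and let $Y$ be their union.

- If $|S|\le r$, one trait sets $O_S=S$ with probability $\psi(x)x_S$, and $O_S=\emptyset$ otherwise.
- If $r<|S|<K$, give each $r$-subset of $S$ an independent signal. The signals have equal probabilities of being on, with product $\psi(x)x_S$. Let $O_S$ consist of the $j\in S$ whose signals are all on.
- For $S=V$ use the same rule, but choose the probabilities $s_e$ so that $\prod_{e\ni j}s_e=\psi(x)x_{\{j\}}$ for every $j$.

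The incidence matrix of points and $r$-subsets has rank $K$. So the last choice can be made continuously in $x$, with $s_e\asymp\tau^{\lambda(K)/\binom Kr}$. It gives
$$\Pr(O_V=V)=\prod_j\big(\psi(x)x_{\{j\}}\big)^{1/r}=\psi(x)x_V.$$
For small $p$ this defines a law $P_x\in\mathcal M(G_r)$.

Let $|S|=k>r$. The probability that $O_S$ contains a given subset of size $s$ has order $\tau^{\lambda(s)+\Delta_k(s)}$, where
$$\Delta_k(s)=\lambda(k)\Big\{1-\tbinom{k-s}{r}\big/\tbinom kr\Big\}-\lambda(s).$$
The sequence $\Delta_k$ is concave. Since $r\ge2$, we have $\Delta_k(k-1)=\sigma>0$. Also $\Delta_k(1)=r\lambda(k)/k-1$, which is positive for $k<K$ and zero for $k=K$. Hence $\Delta_k(s)>0$ for $1\le s<k$, except when $(k,s)=(K,1)$.

It follows that an outcome $O_S=S'$ with $\emptyset\neq S'\subsetneq S$ has probability $o(\tau^{\lambda(|S'|)})$. The only exceptions are the outcomes $O_V=\{j\}$, which have probability $(1+o(1))\psi(x)x_{\{j\}}$. In particular, each $O_S$ is empty with probability $1-O(\tau)$.

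If two or more nonempty outcomes of sizes $s_i$ have union $S$, then $\sum_i\lambda(s_i)\ge\lambda(|S|)+1-\sigma$. Such combinations are therefore negligible, and
$$P_x(S)=(1+o(1))\,\psi(x)x_S\qquad\text{for every }S\ne\emptyset.$$

For small $p$, the continuous map $x\mapsto\big(q_S\,\psi(x)x_S/P_x(S)\big)_S$ sends the box into itself. By Brouwer's theorem it has a fixed point. At that point $P_x(S)=\psi(x)q_S$ for all $S\neq\emptyset$, so $\psi(x)\in\Psi_{G_r}(q)$. Finally, $x_S=(1+o(1))q_S$ and $b_j=(1+O(p))q_{\{j\}}$, which gives the claim. ∎

**Proof of Theorem 3.**

*Part (b).* By Lemma 3, every nonempty set is free. Apply the last construction in Lemma 2 to all nonempty $A$ at once. For each $A$, let one of the multipliers be a parameter $\vartheta_A$, and fix the others at small nonzero values. By (4), the derivative of $P$ in $\vartheta_A$ at $\vartheta=0$ is a nonzero multiple of $\chi_A$.

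So for large $L$, the polynomial map $\theta\mapsto P_\theta$ has rank $2^K-1$ at some point, and hence almost everywhere. At an interior point of full rank, $P_\theta$ is interior to $\mathcal M(G)$ in the simplex. Small changes of $\psi$ with $q$ fixed then stay in the model.

*Part (a).* We may take $\theta$ interior, so that $P=P_\theta$ is positive. Any law with the same observed table is proportional to $P+t\delta_0$ for some $t\ge-P(0)$. We must show that it lies in the model only if $t=0$.

*Step 1: Reduction.* Let $\{a,k\}$ be constrained, with $a<k$. Keep only $a$, $k$ and their ancestors. Their margin follows the restricted mechanism, the pair remains constrained, and the competing margin has the same form with the same $t$. So we may assume that $k=K$ and that every other list except $a$ is an ancestor of $a$ or $K$.

For $y\in\{0,1\}^{K-1}$, write
$$m(y)=P(Y_{<K}=y),\qquad g(y)=P(Y_{<K}=y,Y_K=1).$$
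Up to scale, the competitor has the same $g$ and has margin $m_t=m+t\delta_0$. This margin is positive because $m(0)>P(0)$.

Run the process of Lemma 3 on $\{a,K\}$. It produces $D_0,\dots,D_\ell$ and $v_1,\dots,v_\ell$, with $a\notin T(D_\ell)$. Put $E_i=D_i\setminus K$. By Lemma 1, any law in the model with a positive margin has $g/m=C_{D_0}|_{y_K=1}/C_{E_0}$.

Suppose some list $i$ lies outside $T(D_0)$. Then this ratio does not depend on $y_i$, for either law. Comparing the profiles $0$ and $\{i\}$ gives $g(0)/m_t(0)=g(0)/m(0)$, so $t=0$. From now on we assume $T(D_0)=V$, which implies $\ell\ge1$.

*Step 2: The constraints.* For an arbitrary positive array $m$, put $\kappa_0=\prod_{j\in E_0}m(y_j\mid y_{<j})$. Define recursively
$$\kappa_i'=\sum_{y_{v_i}}\kappa_{i-1},\qquad\pi_i=\kappa_{i-1}/\kappa'_i.$$
Obtain $\kappa_i$ from the right side of (3), with $S=E_{i-1}\setminus v_i$, $E=E_i$ and $\kappa_i'$ in place of $C_S$.

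Each $\pi_i$ is a positive, scale-invariant rational function of $m$. It sums to one over $y_{v_i}$ and does not depend on $y_{v_1},\dots,y_{v_{i-1}}$. Put $M=\{v_1,\dots,v_\ell\}$ and $\pi[m]=\prod_i\pi_i$. Then $\sum_{y_M}\pi[m]=1$.

For a law in the model with a positive margin, Lemma 1 gives $\kappa_i=C_{E_i}$. Let $\varphi_i=C_{D_i}|_{y_K=1}/C_{E_i}$. Since $v_i$ is a sink of $D_{i-1}$, and the districts not containing $K$ cancel,
$$\sum_{y_{v_i}}\pi_i\varphi_{i-1}=\frac{C_{D_{i-1}\setminus v_i}|_{y_K=1}}{C_{E_{i-1}\setminus v_i}}=\varphi_i.$$
Thus $\sum_{y_M}\pi[m]\,g/m=\varphi_\ell$, which does not depend on $y_a$.

Put $R=V\setminus(M\cup\{a,K\})$. For $c\in\{0,1\}^R$, define
$$\Phi_c(m,g)=\sum_{y:\,y_R=c}\chi_a(y)\,\pi[m](y)\,\frac{g(y)}{m(y)}.$$
We have shown that every competitor satisfies $\Phi_c(m_t,g)=0$ for all $c$.

The function $\Phi_c$ is linear in $g$, and $\Phi_c(m,m)=0$ for every positive $m$. Writing $m=m_t-t\delta_0$ therefore gives
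$$\Phi_c(m_t,m)=0\ \ (c\ne0),\qquad\Phi_0(m_t,m)=-t\,\frac{\pi[m_t](0)}{m_t(0)}.\tag{6}$$

*Step 3: Some constraint with $c\ne0$ depends on $t$.* Define $\Lambda_c=\partial_t\Phi_c(m_t,g)|_{t=0}$. We find a positive law in the model and some $c\neq0$ with $\Lambda_c\ne0$.

Let $H=\mathrm{sinks}(D_0)\setminus K$, and take any $A$ with $H\subseteq A\subseteq V\setminus K$. Then $D_0$ is a witness for $A\cup\{K\}$. By Lemma 2 the model contains, up to scale, the law with $m\equiv1$ and $g=(1+\varepsilon\chi_A)/2$ for some $\varepsilon\neq0$. For $c\ne0$ we have $m_t=1$ on $\{y_R=c\}$, so
$$\Phi_c(m_t,g)=\frac\varepsilon2\sum_{y:\,y_R=c}\chi_{A\triangle\{a\}}\,\pi[m_t].$$

At $t=0$, every $\pi_i$ equals $1/2$. Since $v_1\in A\triangle\{a\}$, any term of the derivative of $\pi[m_t]$ that does not depend on $y_{v_1}$ contributes zero. This removes the derivatives of $\pi_2,\dots,\pi_\ell$ and of $\kappa_1'$. What remains is a constant multiple of
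$$\partial_t\log\kappa_0\big|_{t=0}=\sum_{j\in E_0}2^{j-K}\chi_j\mathbf 1\{y_{<j}=0\}=2^{1-K}\sum_{B:\,\max B\in E_0}\chi_B.$$

Let $B_0=(A\triangle\{a\})\setminus R$. Summing over $y_a$ and $y_M$ keeps only the sets $B$ with $B\setminus R=B_0$. Hence $\Lambda_c$ is a nonzero multiple of
$$\sum_{B'\subseteq R}\omega(B')\chi_{B'}(c),\qquad\omega(B')=\mathbf 1\{\max(B_0\cup B')\in D_0\}.$$
By Fourier inversion, these sums vanish for all $c\ne0$ only if $\omega$ is constant. We now choose $A$ so that it is not.

Recall that $v_1=\max(H\setminus a)$. As an ancestor of $a$ or $K$, it has a child $x$. As it is a sink of $D_0$, we have $x\notin D_0$.

- Suppose $x\ne a$. Then $x\in R$. Take $A=H\cup\{a\}$, so that $\max B_0=v_1$. Then $\omega(\emptyset)=1$ and $\omega(\{x\})=0$.
- Suppose $x=a$. Take $A=H$, so that $\max B_0=a\notin D_0$ and $\omega(\emptyset)=0$. Since $a\in T(D_0)$, it has a child in $D_0$. Follow arrows inside $D_0$ from that child to a sink. This sink exceeds $a>v_1$, so it is $K$. The path is not the single arrow $a\to K$, since then $\{K\}$ would be a witness for $\{a,K\}$. Let $z$ be the last list before $K$ on the path. Then $z\in D_0$ and $z>a$. As a parent of $K$, it is not a sink of any $D_i$, so $z\in R$. Thus $\omega(\{z\})=1$.

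*Step 4: Excluding false roots.* Fix the $c\ne0$ found in Step 3. For large $L$, the rational function $\theta\mapsto\Lambda_c$ is not identically zero on $\Theta_L$, so it is nonzero almost everywhere.

Let $\mathcal B$ be the set of interior $\theta$ with $\Lambda_c\ne0$ for which some $t\ne0$, $t>-m(0)$, solves
$$\Phi_c(m_t,g)=\Phi_0(m_t,g)=0.$$
This set is semialgebraic and hence measurable. It remains to show that it is null.

Take $\theta\in\mathcal B$, and move along the line that adds the same number $s$ to all the conditional probabilities of $Y_K=1$. This leaves $m$ unchanged and replaces $g$ by $g+sm$. By (6), the function $t\mapsto\Phi_c(m_t,g+sm)$ does not depend on $s$. It is rational and not identically zero, so it has finitely many roots.

For each nonzero root $t>-m(0)$, (6) shows that $\Phi_0(m_t,g+sm)$ is affine in $s$ with nonzero slope. It therefore vanishes for exactly one $s$. Every line in this direction thus meets $\mathcal B$ in finitely many points, and Fubini's theorem shows that $\mathcal B$ is null. ∎

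**Proof of Proposition 2.** Apply Step 2 above with $a=1$, $D_0=\{2,4\}$ and $v_1=2$. It shows that
$$\sum_{y_2}P(y_2\mid y_1)\,P(Y_4=1\mid y_1,y_2,Y_3=0)$$
does not depend on $y_1$. At $y_1=1$ it equals $\lambda$. Put $s=\psi^{-1}-1+q_{0001}>0$. At $y_1=0$ it equals
$$\frac{(s+q_{001+})\,q_{0001}/s+q_{01++}\,q_{0101}/q_{010+}}{s+q_{001+}+q_{01++}}.$$
Equating the two values gives $\lambda s^2+\beta s-q_{0001}q_{001+}=0$. The product of the roots is negative, so exactly one root is positive. This root gives (2). ∎

**Proof of Theorem 4.**

*Part (a).* Let $B$ be binomial with mean $\mu$. Chernoff's bound shows that the tail beyond $x$, on either side of $\mu$, has probability at most
$$\exp\{-x\log(x/\mu)+x-\mu\}\le\exp\{-(\sqrt x-\sqrt\mu)^2\}.$$
Put $\mu_I=n\psi o_I$ and $\mu_j=n\psi b_j$. By a union bound, with probability at least $1-\alpha$ we have $\sqrt{\mu_I}\ge\sqrt{N_I}-z$ and $\sqrt{\mu_j}\le\sqrt{N_j}+z$ for all $j\in I$. Inequality (5) reads $n^{|w|-1}\mu_I\le\prod_j\mu_j^{w_j}$. On this event it gives $n\le\bar n$.

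*Part (b).* By Theorem 1(c), the law with table $q$ and $\psi=\nu/n$ lies in the model for all large $n$. As $n\to\infty$, its observed counts converge in total variation to the stated Poisson counts. For fixed $n_0$ and all large $n$, coverage gives $\Pr(\bar n\ge n_0)\ge1-\alpha$. The same inequality therefore holds under the Poisson law. Letting $n_0\to\infty$ completes the proof. ∎
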